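# THE PRICE OF WRONG UNITS: TIGHT DEPTH BOUNDS FOR GRAPH NEURAL NETWORKS ON RESCALED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the variables and constraints of a linear program (LP) leaves the problem unchanged, and canonicalization can make a graph neural network (GNN) respect this symmetry. One would therefore hope that an LP that is easy in some choice of units is easy for a suitable GNN in all of them. We show that this is false, and we determine the true cost. Consider well-conditioned LPs of size $N$ whose variables have been rescaled by factors up to $\Lambda\le\mathrm{poly}(N)$. We prove that the number of message-passing layers needed to solve them is $\min\{\Lambda,\sqrt N\}$, up to logarithmic factors and an arbitrarily small loss in the exponent. The lower bound holds on graphs of bounded degree and logarithmic diameter, against networks with unlimited width, discontinuous updates and global pooling. It also covers deterministic permutation-equivariant matrix-free solvers with any adaptive preconditioning. The $\sqrt N$ upper bound is attained by an explicit constant-width network. Finally, the lower bound survives when energy-based canonicalization is computed exactly and for free. On well-scaled LPs, such canonicalization raises the necessary depth from $O(\log N)$ to nearly $\sqrt N$.

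## 1 INTRODUCTION

GNNs match the permutation symmetry of LPs, and sufficiently large ones approximate LP solution mappings (Chen et al., 2023). Anonymous (2026) recently studied a second symmetry, positive diagonal rescaling. They show that standard GNNs degenerate when it is imposed exactly. Their remedy maps each LP to a canonical representative by minimizing an energy, and they prove that the resulting models remain universal in probability.

Universality places no bound on the network, so it does not say whether the sensitivity to units has been removed. In several related settings it can be removed cheaply. For positive definite systems, one step of Jacobi scaling gives a condition number at most the square of the best achievable one (Jambulapati et al., 2023). For packing and covering LPs, polylogarithmically many rounds suffice whatever the coefficients (Luby & Nisan, 1993; Young, 2001). This leads us to ask: *If an LP is easy in the right units, how many layers does a GNN need to solve it in the wrong ones?*

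For general LPs, the answer is essentially linear in the distortion of the units, until it saturates at the square root of the problem size. Our contributions are as follows.

▷ We prove a depth lower bound of $\min\{\Lambda,\sqrt N\}^{1-\delta}$ for every $\delta>0$. The main tool is a recursive LP that carries a signal over a long distance without loss, although every constraint has constant relative slack.

▷ We give a constant-width network of depth $\tilde O(\sqrt N)$. Together with a known first-order method that does not adapt the variables' units at all, it matches the lower bound.

▷ We show that exact energy-based canonicalization does not evade the lower bound. It transfers the bound to well-scaled instances, where the backbone alone needs only logarithmic depth.

## 2 RELATED WORK

**Learning to optimize.** Color refinement determines the feasibility and optimal value of an LP (Grohe et al., 2014; Chen et al., 2023), but it may need $N$ rounds. Networks can simulate interior-point methods, with linearly many layers per Newton step (Qian et al., 2023). They can also unroll primal–dual iterations, with guarantees that depend on the scaling (Li et al., 2024a). Li et al. (2024b) obtain constant width and polylogarithmic depth for packing and covering LPs. Our lower bound rules out an extension of that result to constraints with mixed signs.

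**Depth lower bounds.** Color refinement limits what message passing can distinguish (Morris et al., 2019; Xu et al., 2019). Chains of symmetric gadgets with a hidden twist are the standard way to defeat or delay refinement (Cai et al., 1992; Fürer, 2001), and we borrow that outline. Those constructions concern exact properties, whereas ours must survive constant relative errors in every constraint. Other lower bounds rely on distance (Kuhn et al., 2016; Ravi, 2026) or limited width (Loukas, 2020). Neither obstacle is present here.

**Numerical prescaling for optimization.** Optimal diagonal preconditioning of matrices is a tractable problem (Qu et al., 2022; Doğan et al., 2025). Its one-sided versions take nearly linear time when the optimal condition number is small (Jambulapati et al., 2023). For LPs, scaling-invariant algorithms use global linear algebra (Dadush et al., 2020), while first-order solvers use equilibration and adaptive steps (Applegate et al., 2021). Iteration lower bounds near $\sqrt N$ are known for central-path methods (Deza et al., 2008). Ours counts matrix–vector products and does not restrict the trajectory.

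## 3 PRELIMINARIES

We consider LPs $X=(A,b)$ in feasibility form,
$$\text{find } x\ge 0 \ \text{ with } \ Ax\ge b,\qquad A\in\mathbb R^{m\times n}.$$
A target objective value can be added as one more row. The size of $X$ is $m+n$. We write $|A|$, $A^+$ and $A^-$ for the entrywise absolute value, positive part and negative part.

A point $x\ge0$ has **margin** $\mu$ if
$$Ax-b\ \ge\ \mu\,(|A|x+|b|).$$
For $\mu>0$, this means that $x$ stays feasible when every coefficient changes by a relative amount $\mu$. A negative margin is a componentwise backward error in the sense of Oettli & Prager (1964). Margins are unchanged by rescaling rows or variables.

**Definition 3.1.** *$\mathcal L(N,\kappa,\Lambda)$ is the class of LPs of size at most $N$ that have a point $x^\star\in[1/\Lambda,1]^n$ of margin $1/\kappa$.*

Here $\kappa\ge1$ measures the intrinsic conditioning and $\Lambda\ge1$ measures the quality of the units. We call the LPs in $\mathcal L(N,\kappa,2)$ *well scaled*. For $\Lambda\ge 2$, the class $\mathcal L(N,\kappa,\Lambda)$ arises from them by dividing each variable by a factor in $[1,\Lambda/2]$ and rescaling the rows arbitrarily.

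The graph of $X$ has a node for each row and each variable, and an edge of weight $A_{ij}$ for each nonzero entry. The initial state of a node is its kind, together with $b_i$ for a row. A **GNN of depth $L$** performs $L$ updates
$$H^{t+1}_z=U_t\Big(H^t_z,\ \{\!\{(A_{zz'},H^t_{z'}):z'\text{ adjacent to }z\}\!\},\ \{\!\{H^t_{z'}:\text{all }z'\}\!\}\Big).$$
Double braces denote multisets, and the functions $U_t$ and their state spaces are arbitrary. A graph-level output is a function of the multiset of final states. The prediction for variable $j$ is a function of that multiset and $H^L_j$. This model contains the backbones of Chen et al. (2023) and Anonymous (2026).

## 4 HOW MANY LAYERS DOES A RESCALING COST?

Let $D(N,\kappa,\Lambda)$ be the least depth of a GNN that outputs a feasible point for every LP in $\mathcal L(N,\kappa,\Lambda)$.

**Theorem 4.1.**

(i) *For all $N\ge2$ and $\kappa,\Lambda\ge1$,*
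$$D(N,\kappa,\Lambda)=O\Big(\min\big\{\kappa\Lambda\log N,\ \ \kappa^3\sqrt N\,\log^{9/2}(2N\kappa\Lambda)\big\}\Big),$$
*using networks that store $O(1)$ real numbers per node.*

(ii) *For every $\delta\in(0,1)$ there are constants $\kappa$ and $c>0$ such that, for all $N$ and $\Lambda$,*
$$D(N,\kappa,\Lambda)\ \ge\ c\,\min\{\Lambda,\sqrt N\}^{1-\delta}-1 .$$

The first term in (i) comes from the first-order method of Sherman (2017) and Jambulapati & Tian (2023), run in the given units. Thus, for $\Lambda\le\sqrt N$, *no architecture or training procedure does substantially better in the worst case than leaving the variables unscaled.* For comparison, the chain $x_{j+1}\ge2x_j$ gives a lower bound of only $\Omega(\log\Lambda)$.

The lower bound extends beyond learned models. Call a solver *equivariant matrix-free* if it is deterministic and uses only the following operations, in exact arithmetic:

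- products with $A$, $A^\top$, or entrywise functions of them;
- coordinatewise maps that do not depend on the index;
- symmetric reductions, such as inner products and maxima.

This allows Ruiz scaling, restarts, line searches, adaptive diagonal step sizes, L-BFGS and inner conjugate-gradient loops. One layer simulates one product, together with all the other operations up to the next product. We therefore obtain the following.

**Corollary 4.2.** *For $\delta$ and $\kappa$ as in Theorem 4.1(ii), every equivariant matrix-free solver needs $\Omega(\min\{\Lambda,\sqrt N\}^{1-\delta})$ products on some LP in $\mathcal L(N,\kappa,\Lambda)$.*

The remaining proofs are in Appendices A–C.

## 5 THE LOWER BOUND: A SIGNAL THAT DOES NOT FADE

Fix a prime $q\ge50$ and an integer $h\ge1$. Put
$$\mathbb F=\mathbb Z/q\mathbb Z,\qquad K=\lfloor q/25\rfloor,\qquad T=K^h,\qquad\theta=1+1/q.$$
Split $[0,T]$ into $K$ equal intervals, and continue recursively to depth $h$. The intervals at depth $h$ have length one.

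**Variables.** Each interval $I$ of depth $r$ has an input block $u^I$ and an output block $v^I$ of variables. Both are indexed by words $(w,c)\in\mathbb F^r\times\mathbb F$. The root interval receives two new blocks.

Each interval $I$ of depth $r<h$ also receives new blocks $z^{I,0},\dots,z^{I,K}$, indexed by $\mathbb F^{r+2}$. Its $j$-th child uses $z^{I,j-1}$ as input and $z^{I,j}$ as output.

**Constraints.** For $I$ of depth $r<h$, abbreviate $u=u^I$, $v=v^I$, $Z=z^{I,0}$ and $Y=z^{I,K}$. For all $w\in\mathbb F^r$ and all values in $\mathbb F$ of the free indices, impose
$$\sum_a Z_{w,a,c-\lambda a}\le\theta\,u_{w,c},\tag{1}$$
$$u_{w,a}\le\theta\sum_c Z_{w,a,c},\tag{2}$$
$$\sum_c Y_{w,a,c}\le\theta\,u_{w,a},\tag{3}$$
$$v_{w,c}\le\theta\sum_a Y_{w,a,c}.\tag{4}$$
For $I$ of depth $h$, impose only
$$v_{w,c}\le\theta\,u_{w,c}.\tag{5}$$
On the root input, impose the source rows
$$u_0\ge\tfrac1{16q},\qquad u_c\le\tfrac1{16q}\quad(c\ne0).\tag{6}$$

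Finally, take two disjoint copies of this system, with root outputs $v$ and $v'$. For $\sigma\in\{0,1\}$, the LP $X_\sigma$ consists of both copies and the rows
$$v_c\le\theta\,v'_{c+\sigma}\quad(c\in\mathbb F),\qquad\sum_cv_c\ge\tfrac13 .\tag{7}$$

The source rows allow little mass on nonzero symbols, and we regard that mass as error. Rows (5) alone would form a wire of length $T$, along which the error could grow by a factor $\theta^T$.

The other rows prevent this growth. Rows (1) and (2) distribute the input among $q$ copies of the next level, so that the copy $a=0$ receives only an $O(1/q)$ fraction of the error. Rows (3) cap what the remaining copies can emit. These rows also create short paths through the graph. Message passing cannot exploit them, because they are regular in the output symbol.

**Theorem 5.1.** *The LPs $X_0$ and $X_1$ have size at most $q^{2h+1}$, degree at most $2q+3$ and diameter $O(qh)$. Their nonzero matrix entries have magnitude $1$ or $\theta$. Moreover:*

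(a) *$X_0\in\mathcal L(q^{2h+1},\,2q+1,\,32q^{h+1})$, while $X_1$ has no point even of margin $-1/(4q)$.*

(b) *Every GNN of depth less than $T$ has the same graph-level output on $X_0$ and $X_1$.*

(c) *The prediction of such a GNN on $X_0$ is at $\ell_\infty$ distance at least $1/12$ from every point of margin $-1/(4q)$.*

Each level multiplies the delay by about $q/25$, the range by $q$, and the size by at most $q^2$. This accounts for both exponents in Theorem 4.1.

## 6 THE UPPER BOUND: PATH FOLLOWING WITHOUT LINEAR SOLVES

We follow a barrier path in $\tilde O(\sqrt N)$ stages, as in Renegar (1988). The difficulty is to recenter in few layers.

To do so, we raise a variable to a power slightly above one where it consumes slack, and slightly below one where it supplies slack. This adds curvature to each coordinate in proportion to the load on it. Related power penalties and multiplicative steps are used for packing and covering (Diakonikolas et al., 2020).

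Discard zero rows, and normalize the others so that $\|A_i\|_1+|b_i|=1$. Set
$$\tau=\frac1{4\kappa\Lambda},\qquad \gamma=\frac{\log(1+1/(4\kappa))}{\log(1/\tau)},\qquad \nu=N(2+\log\Lambda),\qquad p=\Big\lceil4\kappa\log\frac{4N\nu}\tau\Big\rceil .$$
For $x>0$, let $x_j^\uparrow=x_j(x_j/\tau)^\gamma$ and $x_j^\downarrow=x_j(x_j/\tau)^{-\gamma}$.

A **step** with parameter $t$ takes two layers. First, each row computes a demand and a supply,
$$d_i=A_i^-x^\uparrow+b_i^++2\tau,\qquad s_i=A_i^+x^\downarrow+b_i^-+\tau .$$
Then each variable computes
$$g_j^+=x_j^2+t(p+1)(1+\gamma)\,x_j^\uparrow\sum_iA^-_{ij}\Big(\frac{d_i}{s_i}\Big)^{p},\qquad g_j^-=1+tp(1-\gamma)\,x_j^\downarrow\sum_iA^+_{ij}\Big(\frac{d_i}{s_i}\Big)^{p+1},$$
and updates
$$x_j\leftarrow x_j\exp\Big(-\frac1{28p}\cdot\frac{g_j^+-g_j^-}{g_j^++g_j^-}\Big).\tag{8}$$

The network starts from $x=\mathbf 1$ and $t=\tau^p/(2^{p+5}N)$. Each **stage** multiplies $t$ by $1+(48\nu)^{-1/2}$ and then performs $\lceil1680p/\gamma\rceil$ steps. The network stops after the first stage with $t\ge\nu/\tau$.

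**Theorem 6.1.** *This network has depth $O(\kappa^3\sqrt N\log^{9/2}(2N\kappa\Lambda))$ and outputs a feasible point for every LP in $\mathcal L(N,\kappa,\Lambda)$.*

The network uses sum aggregation over the two edge channels $A^+$ and $A^-$, and elementary scalar functions. It needs no global pooling.

## 7 CANONICALIZATION CAN COST POLYNOMIAL DEPTH

A canonicalization computed by message passing is already covered by Theorem 4.1, with its iterations counted as layers. We now give it to the model for free.

Call a prescaling *magnitude-based* if its logarithmic row factors $r$ and variable factors $\eta$ arise in one of two ways:

- They are the output of a GNN of any depth on $(|A|,|b|)$, or a limit of such outputs.
- They are the unique minimizer of an energy
$$E(r,\eta)=\sum_{A_{ij}\neq0}\phi(\log|A_{ij}|+r_i+\eta_j)+\sum_i\psi_{|b_i|}(r_i)+\sum_j\chi(\eta_j).\tag{9}$$
The functions $\phi,\psi_{|b_i|},\chi$ are convex, and may depend on the dimensions and the numbers of nonzeros.

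The first case includes Ruiz and Sinkhorn equilibration. On our instances, the second includes the FullB canonicalization of Anonymous (2026).

**Theorem 7.1.** *Parts (b) and (c) of Theorem 5.1 still hold when the GNN is preceded by a magnitude-based prescaling and its prediction is mapped back. Consequently, for every $\delta>0$ there is a $\kappa$ for which the well-scaled class $\mathcal L(N,\kappa,2)$ has the following properties:*

- *A GNN of depth $O(\log N)$ solves it.*
- *Every FullB-canonicalized GNN that solves it has backbone depth $\Omega(N^{1/2-\delta})$.*

Good units thus carry information that is expensive to recover, and canonicalization discards it.

## 8 CONCLUSION

For polynomially bounded rescalings of well-conditioned LPs, the depth of message passing is governed by $\min\{\Lambda,\sqrt N\}$. Canonicalization preserves universality, but it need not preserve efficiency.

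These are worst-case statements, and they are consistent with the gains that Anonymous (2026) observe on particular distributions. The constant $\kappa$ in the lower bound grows as $\delta$ shrinks. The bound concerns deterministic equivariant message passing, and it does not cover random node features, higher-order networks or matrix factorizations. Whether randomization helps at small width remains open.

## A THE DEPTH LOWER BOUND

### A.1 Size and conditioning

Note that $K\ge2$. One copy of the system has
$$2q+\sum_{r<h}K^r(K+1)q^{r+2}\le 2q+4q(Kq)^h$$
variables and
$$q+\sum_{r<h}(Kq)^r(q^2+3q)+q(Kq)^h\le q+3q(Kq)^h$$
rows. Hence $X_\sigma$ has size at most $15q(Kq)^h\le q^{2h+1}$.

Each row has at most $q+1$ entries. A variable lies in at most $q+2$ rows as an input, and in at most $q+1$ other rows. This gives the degree bound.

By (3)–(5), each output variable of an interval is within distance 4 of one of its input variables. So each variable of $z^{I,j}$ is within distance $4K+2$ of $u^I$. At the root, every input is within distance 4 of every output. The graph is therefore connected, with diameter $O(Kh)$.

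**Lemma A.1.** *$X_0$ has a point of margin $1/(2q+1)$ in $[q^{-h-1}/32,\,1]^n$.*

*Proof.* Let $x^{\rm pure}$ equal 1 on all-zero words and 0 elsewhere. Let $x^{\rm unif}$ equal $q^{-k}$ on words of length $k$. Put
$$x^\star=\tfrac12x^{\rm pure}+\tfrac1{32}x^{\rm unif}.$$
Words have length at most $h+1$, so $x^\star$ lies in the stated box.

Every homogeneous row has the form $L\le\theta R$, where $L$ and $R$ are sums of variables. By inspection, $L=R$ at both $x^{\rm pure}$ and $x^{\rm unif}$, and hence at $x^\star$. These rows have margin $(\theta-1)/(\theta+1)=1/(2q+1)$.

At the root, $u_0\ge\frac12$ and $u_c=\frac1{32q}$ for $c\neq0$, so rows (6) have margin $\frac13$. Finally $\sum_cv_c=\frac{17}{32}$, so the last row has margin $\frac{19}{83}$. □

### A.2 The error does not grow

For a block $y$ and a prefix $w$, write $\operatorname{err}(y_w)=\sum_{c\ne0}y_{w,c}$.

**Lemma A.2.** *Let $x$ have margin $-1/(4q)$ in $X_0$ or $X_1$, and let $\rho=1+15/q$. Then, for every interval $I$ and every prefix $w$,*
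$$\operatorname{err}(v^I_w)\le\rho\operatorname{err}(u^I_w).$$

*Proof.* The margin condition turns each row $L\le\theta R$ into
$$L\le\theta\,\frac{4q+1}{4q-1}\,R\le\vartheta R,\qquad \vartheta=1+\frac2q .$$
We argue by induction from the leaves upward. At a leaf, the claim follows from (5).

For any other interval, put
$$e_0=\operatorname{err}(u_w),\qquad e_1=\operatorname{err}(Z_{w,0}),\qquad G=\sum_{a\ne0}\sum_cZ_{w,a,c}.$$
Sum (1) over all $\lambda$ and all $c\ne0$. The variable $Z_{w,a,c'}$ is counted once for each $\lambda$ with $c'+\lambda a\ne0$. This happens $q-1$ times if $a\ne0$, and $q$ times if $a=0$ and $c'\ne0$. Thus
$$(q-1)G+qe_1\le q\vartheta e_0 .$$
Summing (2) over $a\neq0$ gives $G\ge e_0/\vartheta\ge(1-2/q)e_0$. Therefore
$$e_1\le\Big[1+\frac2q-\Big(1-\frac1q\Big)\Big(1-\frac2q\Big)\Big]e_0\le\frac5q\,e_0 .$$

Apply the induction hypothesis to the $K$ children in turn, with prefix $(w,0)$. Since $\rho^K\le e^{15/25}<2$, we get $\operatorname{err}(Y_{w,0})\le10e_0/q$.

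Now sum (4) over $c\neq0$, and bound the terms with $a\neq0$ by (3):
$$\operatorname{err}(v_w)\le\vartheta\Big(\frac{10}q+\vartheta\Big)e_0=\Big(1+\frac2q\Big)\Big(1+\frac{12}q\Big)e_0\le\rho\,e_0 .\qquad\square$$

**Corollary A.3.** *$X_1$ has no point of margin $-1/(4q)$. Every point of $X_0$ with that margin satisfies $v_0-v_c>1/6$ for some $c$.*

*Proof.* Let $x$ be such a point of $X_\sigma$. By (6), each root input has error at most
$$\frac{q-1}{16q}\cdot\frac{4q+1}{4q-1}\le\frac1{16}.$$
Lemma A.2 gives $\operatorname{err}(v),\operatorname{err}(v')\le\frac18$. The last row of (7) gives $\sum_cv_c\ge\frac13\cdot\frac{4q-1}{4q+1}>0.33$. Hence $v_0>\frac15$.

If $\sigma=1$, this contradicts $v_0\le\vartheta v_1'\le\vartheta/8$. If $\sigma=0$, some $c\ne0$ has $v_c\le\frac1{8(q-1)}$, and the claim follows. □

### A.3 Information travels one leaf per layer

Group the rows into blocks, one for each displayed family and each interval in each copy. The rows (6) of a copy form one block. Rows (1) are indexed by $(w,\lambda,c)$, rows (2) and (3) by $(w,a)$, and rows (4) and (5) by $(w,c)$.

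We give each letter of each index a **release time**. For an interval $I=[\alpha,\omega]$, the $i$-th letter of the prefix $w$ is released at the left endpoint of the depth-$(i-1)$ ancestor of $I$. The remaining letters are released as follows.

| Block | Remaining letters | Release times |
|---|---|---|
| $u^I$ and rows (2), (3), (5), (6) | one letter | $\alpha$ |
| $v^I$ and rows (4) | $c$ | $\omega$ |
| $z^{I,j}$ | $a,\ c$ | $\alpha,\ \ \alpha+j(\omega-\alpha)/K$ |
| rows (1) | $\lambda,\ c$ | $\alpha,\ \alpha$ |
| linking rows in (7) | $c$ | $T$ |

The assignment is consistent: $z^{I,j}$ receives the same times when it is viewed as the input or output of a child.

Two nodes, each taken from $X_0$ or $X_1$, are **$t$-equivalent** if they belong to the same block and agree on every letter with release time at most $t$.

**Lemma A.4.** *For $0\le t<T$, any two $t$-equivalent nodes have the same state after $t$ layers of any GNN.*

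*Proof.* Initial states are constant on each block except the source rows, whose letter is released at time 0. This proves the case $t=0$.

Assume the claim for $t$, where $t+1<T$, and let $z,z'$ be $(t+1)$-equivalent. They are also $t$-equivalent, so their own states agree. Each node of $X_0$ is $t$-equivalent to the node of $X_1$ with the same name, so the global multisets agree too.

It remains to match the neighbors of $z$ with those of $z'$, preserving edge weights and $t$-equivalence. We treat each neighboring block separately. Outside the source rows, all edges between two given blocks have the same weight.

*Rows (1) and $Z$.* On both sides, the index is $w$ followed by two letters released at $\alpha$. Edges preserve $w$, their pattern does not depend on $w$, and every node has exactly $q$ of them.

- If $\alpha\le t$, then $z$ and $z'$ share their last two letters. Match the neighbors that have equal last two letters.
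- If $\alpha>t$, the last two letters of a neighbor do not affect $t$-equivalence. Any bijection works.

*Rows (5) and $v^I$.* These edges match equal words. The release times of the last letter differ by one, and all other times agree. So $(t+1)$-equivalence on either side implies $t$-equivalence on the other.

*Linking rows and $v$ or $v'$.* These edges form perfect matchings. The only letter is released at $T>t$, so the neighbors are $t$-equivalent regardless of $\sigma$.

*Source rows and the root input.* The only letter is released at time 0. So $z$ and $z'$ have the same index, the same edge weight and the same neighbor.

*All other pairs of blocks.* The index on one side is obtained from the index on the other by deleting at most one letter, at a fixed position. The retained letters keep their release times. A node with the longer index has one neighbor in the other block, and deletion preserves equivalence. For a node with the shorter index, match the neighbors obtained by inserting the same letter. □

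*Proof of Theorem 5.1.* The structural claims are in Section A.1. Part (a) is Lemma A.1 together with Corollary A.3. Part (b) follows from Lemma A.4.

For part (c), the letter of the root output $v$ is released at time $T$. By Lemma A.4, the network predicts the same value for every $v_c$. Corollary A.3 then gives the distance bound. □

*Proof of Theorem 4.1(ii).* Choose a prime $q\ge50$ with $\lfloor q/25\rfloor\ge q^{1-\delta}$. Put $\kappa=2q+1$, $c=q^{-3}$ and $M=\min\{\Lambda,\sqrt N\}$. The bound is trivial if $M<q^3$.

Otherwise, take the largest $h\ge1$ with $q^{h+2}\le M$. Then $q^{2h+1}\le N$ and $32q^{h+1}\le\Lambda$, so $X_0\in\mathcal L(N,\kappa,\Lambda)$. By Theorem 5.1(c),
$$D(N,\kappa,\Lambda)\ge K^h\ge q^{(1-\delta)h}\ge cM^{1-\delta}.\qquad\square$$

## B THE DEPTH UPPER BOUND

Throughout this appendix the rows are normalized, which takes one layer, and $x^\star$ is as in Definition 3.1. Then $S_i:=|A_i|x^\star+|b_i|$ lies in $[1/\Lambda,1]$.

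### B.1 The first-order regime

We use Theorem 1 and Algorithm 4 of Jambulapati & Tian (2023). For a matrix whose rows have $\ell_1$ norm at most one, their deterministic algorithm minimizes $\max_i(b-Ax)_i$ over the unit box to additive error $\epsilon$ in $O(\epsilon^{-1}\log 2m)$ iterations.

It starts from constant vectors and stores $O(1)$ vectors. Each iteration consists of coordinatewise operations, normalizations, and $O(1)$ products with $A$, $|A|$ and their transposes. It is therefore a constant-width GNN.

At $x^\star$ the objective is at most $-1/(\kappa\Lambda)$. Taking $\epsilon=1/(2\kappa\Lambda)$ gives the first bound in Theorem 4.1(i). The second bound is Theorem 6.1, which we now prove.

### B.2 The potential

Note that $\gamma<1/2$ and $p\ge4$. Define
$$\varphi_i=\frac{d_i^{p+1}}{s_i^p},\qquad\Phi=\sum_i\varphi_i,\qquad\Psi=\sum_j\Big(\frac{x_j^2}2-\log x_j\Big),\qquad f_t=t\Phi+\Psi .$$

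The function $d^{p+1}/s^p$ is jointly convex, increasing in $d$ and decreasing in $s$. Since $d_i$ is convex and $s_i$ is concave in $x$, the function $\Phi$ is convex. Also $\Psi(x)\ge\|x\|_2^2/4$.

Let $y_t$ be the unique minimizer of $f_t$ on the positive orthant, and put $\operatorname{gap}_t(x)=f_t(x)-f_t(y_t)$. Writing $y=y_t$, convexity of $\Phi$ gives
$$\operatorname{gap}_t(x)\ \ge\ \mathcal D(x):=\sum_j\Big[\frac{(x_j-y_j)^2}2+\frac{x_j}{y_j}-1-\log\frac{x_j}{y_j}\Big].\tag{10}$$

**Lemma B.1.** *If $\Phi(x)\le\tau$, then $Ax\ge b$. If $t\le2\nu/\tau$, then $f_t(y_t)\le\nu-1$.*

*Proof.* For every $x>0$ we have $x_j\le x_j^\uparrow+\tau$ and $x_j^\downarrow\le x_j+\tau$. Hence $s_i-d_i\le A_ix-b_i$. A violated row therefore has $d_i>s_i$, and so $\varphi_i>d_i\ge2\tau$. This proves the first claim.

At $x^\star$, each factor $(x_j^\star/\tau)^\gamma$ lies in $[1,1+\frac1{4\kappa}]$, and $\tau\le S_i/(4\kappa)$. Thus
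$$s_i-d_i\ge\frac{S_i}\kappa-\frac{S_i}{4\kappa}-\tau\ge\frac{S_i}{2\kappa},\qquad s_i\le2S_i\le2 .$$
It follows that $d_i/s_i\le1-\frac1{4\kappa}$ and $\varphi_i(x^\star)\le2e^{-p/(4\kappa)}$. By the choice of $p$, we get $t\Phi(x^\star)\le1$. Finally, $\Psi(x^\star)\le n(\frac12+\log\Lambda)\le\nu-2$. □

### B.3 Recentering and advancing

**Lemma B.2.** *If $\operatorname{gap}_t(x)\le\frac14$, then step (8) multiplies the gap by at most $1-\gamma/(840p)$.*

*Proof.* Put
$$w^+_{ij}=(p+1)(1+\gamma)\frac{A^-_{ij}x_j^\uparrow}{d_i},\qquad w^-_{ij}=p(1-\gamma)\frac{A^+_{ij}x_j^\downarrow}{s_i},\qquad w_{ij}=w^+_{ij}+w^-_{ij}.$$
Then $\sum_jw_{ij}\le3p$, and
$$g_j^+=x_j^2+t\sum_i\varphi_iw^+_{ij},\qquad g_j^-=1+t\sum_i\varphi_iw^-_{ij}.$$
Write $g_j=g_j^+-g_j^-$, $M_j=g_j^++g_j^-$ and $\Delta=\sum_jg_j^2/M_j$. We compare $x$ with the points $xe^\zeta$, defined coordinatewise.

*The step makes progress.* Let $\|\zeta\|_\infty\le1/(6p)$. We use the inequality $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. Applying it to $d_i$, and Jensen's inequality to $s_i$, gives
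$$\log\frac{\varphi_i(xe^\zeta)}{\varphi_i(x)}\le\xi_i:=\sum_j(w^+_{ij}-w^-_{ij})\zeta_j+2\sum_jw^+_{ij}\zeta_j^2 .$$
We have $|\xi_i|\le2\sum_jw_{ij}|\zeta_j|\le1$. By Cauchy–Schwarz, $\xi_i^2\le12p\sum_jw_{ij}\zeta_j^2$. Hence
$$\frac{\varphi_i(xe^\zeta)}{\varphi_i(x)}\le1+\sum_j(w^+_{ij}-w^-_{ij})\zeta_j+14p\sum_jw_{ij}\zeta_j^2 .$$
The $j$-th term of $\Psi$ increases by at most $(x_j^2-1)\zeta_j+2x_j^2\zeta_j^2$. Summing these bounds,
$$f_t(xe^\zeta)\le f_t(x)+\sum_j\big(g_j\zeta_j+14pM_j\zeta_j^2\big).$$
Step (8) takes $\zeta_j=-g_j/(28pM_j)$, which satisfies $|\zeta_j|\le1/(28p)$. It therefore decreases $f_t$ by at least $\Delta/(56p)$.

*The gap is bounded by $\Delta$.* Now define $\zeta$ by $y_t=xe^\zeta$. By (10), $e^{-\zeta_j}-1+\zeta_j\le\frac14$, which forces $|\zeta_j|\le1$.

Let $J_\beta(\xi)=\int_0^\xi e^{\beta\xi'}d\xi'$. For $\beta\in[0,2]$ and $|\xi|\le1$,
$$\partial_\beta J_\beta(\xi)\ge e^{-2}\xi^2/2\ge\xi^2/15,\qquad|J_1(\xi)|\le2|\xi| .$$
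The tangent-plane inequality for $d^{p+1}/s^p$ gives
$$\varphi_i(xe^\zeta)-\varphi_i(x)\ge\varphi_i(x)\sum_j\big[w^+_{ij}J_{1+\gamma}(\zeta_j)-w^-_{ij}J_{1-\gamma}(\zeta_j)\big].$$
The $j$-th term of $\Psi$ changes by exactly $x_j^2J_2(\zeta_j)-J_0(\zeta_j)$. Since $J_\beta$ is nondecreasing in $\beta$,
$$-\operatorname{gap}_t(x)\ge\sum_j\big[g_j^+J_{1+\gamma}(\zeta_j)-g_j^-J_{1-\gamma}(\zeta_j)\big]\ge\sum_j\Big[-2|g_j||\zeta_j|+\frac\gamma{15}M_j\zeta_j^2\Big]\ge-\frac{15\Delta}\gamma .$$
Combining the two estimates proves the lemma. □

**Lemma B.3.** *Let $t\le2\nu/\tau$ and $0<\epsilon\le\frac12$. Then*
$$\operatorname{gap}_{(1+\epsilon)t}(x)\le2\operatorname{gap}_t(x)+6\epsilon^2\nu .$$

*Proof.* Write $y=y_t$, $t'=(1+\epsilon)t$ and $\ell(x)=\langle\nabla\Psi(y),x-y\rangle$. For either choice of sign and all $\xi>0$,
$$\tfrac12(x_j-y_j)^2\pm\epsilon y_j(x_j-y_j)\ge-\tfrac12\epsilon^2y_j^2,$$
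$$\xi-1-\log\xi\pm\epsilon(\xi-1)\ge\log(1\pm\epsilon)\mp\epsilon\ge-\epsilon^2 .$$
By Lemma B.1, $\|y\|_2^2\le4\Psi(y)\le4\nu$. Taking $\xi=x_j/y_j$ and summing over $j$ gives
$$\epsilon|\ell(x)|\le\mathcal D(x)+3\epsilon^2\nu .$$

Since $f_{t'}=(1+\epsilon)f_t-\epsilon\Psi$ and $\Psi(x)-\Psi(y)=\mathcal D(x)+\ell(x)$, we have
$$f_{t'}(x)-f_{t'}(y)=(1+\epsilon)\operatorname{gap}_t(x)-\epsilon\mathcal D(x)-\epsilon\ell(x).$$
By (10), for every $x$ this quantity lies between $-3\epsilon^2\nu$ and $2\operatorname{gap}_t(x)+3\epsilon^2\nu$. Subtract the lower bound at $y_{t'}$ from the upper bound at $x$. □

*Proof of Theorem 6.1.* At $x=\mathbf 1$ we have $d_i\le2$ and $s_i\ge\tau$. The initial value of $t$ therefore gives $t\Phi(\mathbf 1)\le\frac1{16}$. Since $\mathbf 1$ minimizes $\Psi$, the initial gap is at most $\frac1{16}$.

In each stage, Lemma B.3 with $\epsilon=(48\nu)^{-1/2}$ shows that increasing $t$ leaves the gap at most $\frac14$. By Lemma B.2, the subsequent steps bring it back below $\frac1{16}$.

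At termination, $\nu/\tau\le t\le2\nu/\tau$. Lemma B.1 gives $t\Phi(x)\le f_t(x)\le\nu$, so $\Phi(x)\le\tau$ and $x$ is feasible.

Let $Q=\log(2N\kappa\Lambda)$. Then $\nu=O(NQ)$, and both $p$ and $1/\gamma$ are $O(\kappa Q)$. There are $O(\sqrt\nu\,pQ)$ stages of $O(p/\gamma)$ steps each. The total depth is $O(\kappa^3\sqrt N\,Q^{9/2})$. □

## C THE LOWER BOUND FOR CANONICALIZED GNNS

**Lemma C.1.** *On $X_0$ and $X_1$, a magnitude-based prescaling is constant on each block, with the same constants for both LPs.*

*Proof.* The entries of $|b|$ are constant on each row block, including the source rows. The edges between any two blocks have a common magnitude and form a biregular graph. These magnitudes and degrees are the same in $X_0$ and $X_1$.

By induction on the layers, a GNN on $(|A|,|b|)$ thus has states that depend only on the block. The same holds for its outputs and their limits.

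For an energy (9), we use the averaging argument of Grohe et al. (2014). Replace $r$ and $\eta$ by their averages over each block. By biregularity, this preserves the mean of $r_i+\eta_j$ over the edges between any two blocks. Jensen's inequality shows that the energy does not increase.

The unique minimizer is therefore constant on blocks. On block-constant vectors the energies of $X_0$ and $X_1$ coincide, so their minimizers coincide. □

*Proof of Theorem 7.1.* A block-constant rescaling multiplies all edges between two given blocks by the same factor. It also multiplies all right-hand sides within a block by the same factor. Hence the proof of Lemma A.4 applies unchanged to the rescaled LPs.

Mapping the prediction back multiplies every $v_c$ by the same factor, so these predictions remain equal. Parts (b) and (c) of Theorem 5.1 follow as before.

We next check that FullB is covered. Our LPs have zero objective, bounds $[0,\infty)$ and a connected graph. The FullB energy (Anonymous, 2026, Section 6) then has the form (9), and its minimizing representative is unique (their Theorem E.7). Because the graph is connected and $b\ne0$, this representative determines $(r,\eta)$, and the rescaling mask is the identity (their Remark E.11).

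Finally, let $\tilde X$ be obtained from $X_0$ by the substitution $x=\operatorname{diag}(x^\star)\tilde x$. The point $\tilde x=\mathbf 1$ has margin $1/(2q+1)$, so $\tilde X$ is well scaled.

A FullB-canonicalized GNN is exactly rescaling-equivariant. If it solves $\tilde X$, then it solves $X_0$, so its backbone has depth at least $K^h$. Choosing $q$ and $h$ as in the proof of Theorem 4.1(ii), with $M=\sqrt N$, gives depth $\Omega(N^{1/2-\delta})$.

The $O(\log N)$ bound without canonicalization is Theorem 4.1(i) with $\Lambda=2$. □
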